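\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage{booktabs,makecell}
\usepackage[linesnumbered,algoruled,lined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathbf{A}}
\newcommand{\s}{\boldsymbol{s}}
\DeclareMathOperator{\sub}{sub}

\title{Tight Subsidy Bounds for Equitability under\\ General Valuations with Bounded Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much money is needed to allocate $m$ indivisible items equitably among $n$ agents when all marginal values lie in $[-1,1]$. For additive valuations, Wang and Wei placed the worst-case subsidy between $\max\{n-1,m\}$ and $m+n-2$, and asked to close this gap for additive or more general valuations.
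First, we show that $\max\{n-1,m\}$ suffices with no further assumption on the valuations. Our algorithm runs in polynomial time, makes $O(m)$ value queries, and pays more than one dollar to at most one agent.
Second, if the valuations are subadditive, possibly with negative values, and everyone values the set of all items nonnegatively, the tight bound is $n-1$. Here a subsidy of $(1+\varepsilon)(n-1)$ is achieved in time polynomial in $n$, $m$ and $1/\varepsilon$.
Finally, under the same sign condition but without subadditivity, we show that for $n\ge4$ the worst-case subsidy is $\max\{n-1,\lfloor m/3\rfloor\}$ up to an additive $2$.
\end{abstract}

\section{Introduction}
Fair division asks how items should be shared among agents who value them differently. One of its basic criteria is \emph{equitability} (EQ), under which all agents end up equally well off by their own valuations. With indivisible items this is often impossible. One remedy is to relax the criterion, for instance to equitability up to one item (EQ1) \cite{freeman2019}. Another is to keep it exact and let a third party pay a \emph{subsidy}. In that approach, values are scaled so that one item changes the value of a bundle by at most one dollar.

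Wang and Wei \cite{wang2025} studied the subsidy needed for equitability with $n$ agents and $m$ items. When the agents agree on which items are goods and which are chores, they proved the tight bound $n-1$. For additive valuations without this agreement, they proved an upper bound of $m+n-2$ and a lower bound of $\max\{n-1,m\}$. They left open the problem of closing the gap, for additive or more general valuations.

Under general valuations, the same item can help or hurt an agent depending on what else she holds. A few machines may bring only maintenance costs, while a complete production line is profitable. The usual route to a small subsidy, which is to compute an EQ1 allocation, is then blocked: such an allocation may fail to exist even when all agents value the set of all items nonnegatively \cite{landscape2025}. We address the following questions:
\begin{quote}
\emph{What is the worst-case subsidy for equitability under general valuations, and can it be attained efficiently? Which assumptions remove or reduce its dependence on the number of items?}
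\end{quote}

\subsection{Our Contribution}
\begin{table}[tb]
\centering\small
\begin{tabular}{c|c|c|c}
\toprule
Valuations & Lower Bound & Upper Bound & Queries\\
\midrule
General & $\max\{n-1,m\}$ \cite{wang2025} & $\max\{n-1,m\}$ (Thm \ref{thm:main}) & $O(m)$\\
\midrule
Nonnegative & $n-1$ \cite{wang2025} & $n-1$ (Cor \ref{cor:nonneg}) & $O(m)$\\
\midrule
\makecell{Subadditive,\\ all $v_i(M)\ge0$} & $n-1$ \cite{wang2025} &
\makecell{$n-1$ (Thm \ref{thm:subadd})\\ $(1+\varepsilon)(n-1)$ (Thm \ref{thm:subadd})} & \makecell{finite\\ $O(m^2/\varepsilon)$}\\
\midrule
\makecell{General,\\ all $v_i(M)\ge0$} & \makecell{$\max\{n-1,\lfloor m/3\rfloor\}$\\ for $n\ge4$ (Prop \ref{prop:third})} & $\max\{n,\frac{m+4}{3}\}$ (Thm \ref{thm:third}) & $O(m)$\\
\bottomrule
\end{tabular}
\caption{Worst-case subsidy for equitability with marginal values in $[-1,1]$. Here $M$ is the set of all items. The last column counts the value queries used to attain the upper bound.}
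\label{tab:results}
\end{table}

Our results are listed in Table \ref{tab:results}. All of them assume marginal values in $[-1,1]$, and \emph{general} means that nothing else is assumed. The first part answers the question of Wang and Wei.
\begin{itemize}
\item For general valuations, the Climb-and-Retreat Algorithm (Algorithm \ref{alg:climb}) attains the optimal bound $\max\{n-1,m\}$. It is deterministic, runs in polynomial time, and makes $O(m)$ value queries. All agents but at most one are paid at most one dollar.
\item If all bundle values are nonnegative, or all are nonpositive, the algorithm gives a subsidy of at most $n-1$. The best polynomial-time guarantee we know of for these classes is $2(n-1)$, which follows from \cite{bilo2026}.
\end{itemize}
The second part assumes that every agent values the set of all items nonnegatively.
\begin{itemize}
\item For subadditive valuations, which may differ between agents and take negative values, one dollar per agent and $n-1$ in total suffice. The algorithm for this exact bound is finite, but we do not prove that it is polynomial. We achieve $1+\varepsilon$ per agent in time polynomial in $n$, $m$ and $1/\varepsilon$.
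\item For general valuations, a subsidy of $\max\{n,(m+4)/3\}$ is achieved in polynomial time. This is within $2$ of the worst case for every $m$ and every $n\ge4$.
\end{itemize}

All our upper bounds use one tool, Lemma \ref{lem:bracket}. All agents but one move along fixed sequences of bundles while keeping nearly equal values, and the remaining agent holds the rest. The idea of moving at a common height comes from the classical mountain-climbing problem \cite{whittaker1966,goodman1989}. Our lemma finds a point at which the remaining agent has nearly the same value too. It needs only $O(m)$ queries because it does not trace the climbers' joint route.

\subsection{Related Work}
Approximately equitable allocations were studied for additive goods in \cite{gourves2014,freeman2019}, where items are given greedily to a poorest agent. Our first phase uses this rule. Non-additive valuations and mixtures of goods and chores are treated in \cite{barman2024,hosseini2025}.

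Apart from \cite{wang2025}, the closest work is that of Hosseini, Prakash HV, Sethia and Yadav \cite{landscape2025}. Assuming that all agents value the set of all items nonnegatively, they compute EQ1 allocations in polynomial time for two agents, for doubly monotone valuations and for submodular valuations. The bound $\max\{n-1,m\}$ for these cases, including the additive one, follows readily from their results: an EQ1 allocation needs a subsidy of at most $n-1$, and if some agent values the set of all items negatively, giving her everything costs at most $m$. They also show that EQ1 allocations can fail to exist for supermodular valuations, so this argument does not extend to Theorem \ref{thm:main}. In addition, they prove that EQ1 allocations exist for nonnegative valuations, by an exponential-time algorithm, and for \emph{identical} subadditive valuations under their sign condition.

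For nonnegative or nonpositive valuations, Bil\`o, Loebl and Vinci \cite{bilo2026} compute in polynomial time an allocation that is equitable up to one good and one chore; see also Barman and Verma \cite{verma2025}. This guarantee bounds value differences by $2$. We bound them by $1$, although we do not claim that our allocations are EQ1.

Subsidies for envy-freeness were studied by Halpern and Shah \cite{halpern2019} and Brustle et al.\ \cite{brustle2020}, and recently for additive mixed items \cite{lu2026} and for nonnegative or nonpositive valuations \cite{dupre2026}. Garg, Sharma and Wu \cite{garg2026} give tight bounds for proportionality with mixed items. Aziz \cite{aziz2021} combines envy-freeness and equitability using monetary transfers.

\section{Preliminaries}
There is a set $N=\{1,\dots,n\}$ of $n\ge2$ agents and a set $M$ of $m\ge1$ items, also called the \emph{grand bundle}. Agent $i$ has a valuation $v_i:2^M\to\mathbb{R}$ with $v_i(\emptyset)=0$. Throughout, adding one item changes a value by at most one. Equivalently,
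\begin{equation}\label{eq:lip}
|v_i(T)-v_i(S)|\le|T\setminus S|\qquad\text{for all }S\subseteq T\subseteq M.
\end{equation}
A valuation $v$ is \emph{nonnegative} if $v(S)\ge0$ for all $S$. It is \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all \emph{disjoint} $S,T$. As in \cite{landscape2025}, the restriction to disjoint sets allows negative values. We call $v$ \emph{nonpositive} or \emph{superadditive} if $-v$ is nonnegative or subadditive, respectively. Valuations are accessed by value queries. Queries, arithmetic operations and comparisons have unit cost.

A \emph{partial allocation} $\A=(A_1,\dots,A_n)$ consists of pairwise disjoint, possibly empty, subsets of $M$. It is an \emph{allocation} if their union is $M$. The \emph{value of agent $i$} is $v_i(A_i)$.

\subsection{Fairness and Subsidy Notions}
\begin{definition}[Equitability with Payments]
An allocation $\A$ with payments $p_1,\dots,p_n\ge0$ is equitable if $v_i(A_i)+p_i$ is the same for all $i\in N$.
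\end{definition}
The common amount is at least $\max_jv_j(A_j)$. Hence, as noted in \cite[Lemma 1]{wang2025}, the smallest such payments are $p_i=\max_jv_j(A_j)-v_i(A_i)$. We always use these payments, and call their sum $\sub(\A)$ the \emph{subsidy} of $\A$.

\begin{definition}[Flat and Grounded Allocations]
An agent \emph{fits level} $t\in\mathbb{R}$ if her value lies in $[t-1,t]$. An allocation is \emph{flat} if all agents fit a common level, that is, if any two agents' values differ by at most one. It is \emph{grounded} if one agent has value below $-1$ and all other agents fit level $0$.
\end{definition}

\section{Bounding Subsidy for General Valuations}
We begin with the known lower bounds, whose short proof we include for completeness.

\begin{proposition}[Wang and Wei \cite{wang2025}]\label{prop:lower}
For all $n$ and $m$, there is an instance with nonnegative additive valuations in which every allocation has subsidy $n-1$, and an instance with additive valuations in which every allocation has subsidy at least $m$.
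\end{proposition}
\begin{proof}
In the first instance, one item is worth $1$ to everyone and the others are worth $0$. Each of the $n-1$ agents without that item is paid $1$. In the second, each item is worth $1$ to agent $1$ and $-1$ to everyone else. If agent $1$ receives $k$ items, the subsidy is $(n-1)k+(m-k)\ge m$.
\end{proof}

To match these bounds, it is enough to find an allocation that is flat or grounded.

\begin{lemma}\label{lem:cost}
Let $\A$ be an allocation.
\begin{enumerate}
\item If $\A$ is flat, each payment is at most $1$ and $\sub(\A)\le n-1$.
\item If all agents have value at most $0$, then $p_i\le-v_i(A_i)$ for all $i$, and $\sub(\A)\le m$. In particular this holds if $\A$ is grounded, and then at most one payment exceeds $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first case all values are within $1$ of the maximum, and an agent attaining the maximum is paid nothing. In the second case the maximum is at most $0$, so $p_i\le-v_i(A_i)\le|A_i|$ by \eqref{eq:lip}.
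\end{proof}

\subsection{Moving Along Chains}
A \emph{chain} is a sequence of sets $C(0)\subset\dots\subset C(L)$, with $L\ge0$, in which each step adds one item. A \emph{chain system} consists of an agent $\ell$, called the \emph{collector}, and a chain $C_j(0),\dots,C_j(L_j)$ for each $j\ne\ell$, such that the last sets $C_j(L_j)$ are pairwise disjoint. We write $h_j(r)=v_j(C_j(r))$. Then $|h_j(r+1)-h_j(r)|\le1$ and $\sum_jL_j\le m$.

A \emph{position vector} $\s=(s_j)_{j\ne\ell}$, with $s_j\in\{0,\dots,L_j\}$, defines an allocation $\A(\s)$: each $j\ne\ell$ receives $C_j(s_j)$, and the collector receives the set $A_\ell(\s)$ of all other items. We write $\boldsymbol{L}=(L_j)_{j\ne\ell}$.

\begin{definition}[States and Brackets]
A pair $(\s,t)$ is a \emph{state} if every $j\ne\ell$ fits level $t$ in $\A(\s)$. The state is \emph{high} if the collector's value exceeds $t$, and \emph{low} if it is below $t-1$.

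Consider states $(\s,t)$ and $(\s',t')$ with $t\le t'$. The \emph{range} $I_j$ is the set of integers between $s_j$ and $s'_j$, inclusive; either endpoint may be the larger one. The states are \emph{linked} if
\begin{equation}\label{eq:linked}
t-1\le h_j(r)\le t'\qquad\text{for all }j\ne\ell\text{ and }r\in I_j.
\end{equation}
A \emph{bracket} is a pair of linked states of which one is high and the other is low, in either order. Its \emph{size} is $\sum_{j\ne\ell}|s_j-s'_j|$.
\end{definition}

If a state is neither high nor low, its allocation is flat. The next lemma is an algorithmic intermediate value theorem for states.

\begin{lemma}\label{lem:bracket}
Given a chain system, its values $h_j(r)$, and a bracket, we can find a position vector whose allocation is flat using $O(m)$ queries and $O(m(m+n))$ time.
\end{lemma}
\begin{proof}
We stop as soon as we meet a state that is neither high nor low. So assume that every state examined has one of these two \emph{types}. Two situations can be resolved directly.
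\begin{enumerate}
\item[(a)] \emph{Equal positions.} Suppose $(\s,t_1)$ is a high state and $(\s,t_2)$ is a low state. The collector's value $\tau$ satisfies $t_1<\tau<t_2$. An agent who fits two levels fits every level between them. Thus all agents fit level $\tau$, and $\A(\s)$ is flat.
\item[(b)] \emph{Equal levels.} Suppose $(\s,t)$ and $(\s',t)$ form a bracket. Move from $\s$ to $\s'$ in at most $m$ steps, each moving one coordinate by one toward its target. By \eqref{eq:linked}, each vector on the way gives a state at level $t$. Each step changes the collector's bundle by one item, and hence her value by at most one. Her value starts and ends on opposite sides of $[t-1,t]$, so it lies in this interval at some step. The allocation at that step is flat.
\end{enumerate}
Now take a bracket $(\s,t)$, $(\s',t')$ with $t\le t'$. We describe a round that either finishes or produces a bracket of smaller size.

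First we raise the lower level. Let
\[
\theta=\min\Bigl\{t',\ 1+\min_{j\ne\ell,\ r\in I_j}h_j(r)\Bigr\}.
\]
By \eqref{eq:linked} we have $\theta\ge t$, so $\theta-1\le h_j(s_j)\le\theta$ for all $j\ne\ell$. Hence $(\s,\theta)$ is a state, and it is linked to $(\s',t')$ by the choice of $\theta$. If its type differs from that of $(\s,t)$, we finish by (a). Otherwise we replace $t$ by $\theta$ and still have a bracket. If now $t=t'$, we finish by (b).

We may therefore assume that $t<t'$ and that $h_j(r_0)=t-1$ for some $j\ne\ell$ and $r_0\in I_j$. Since $h_j(s'_j)\ge t'-1>t-1$, we have $r_0\ne s'_j$. Let $r$ be the neighbor of $r_0$ in the direction of $s'_j$. Then $r\in I_j\setminus\{s_j\}$ and
\[
t-1\le h_j(r)\le h_j(r_0)+1=t.
\]
Let $\hat\s$ be $\s$ with its $j$th coordinate replaced by $r$. Then $(\hat\s,t)$ is a state. Let $\tau$ be the maximum of $h_j$ between $s_j$ and $r$, inclusive. There are three cases.

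\textbf{Case 1:} $(\hat\s,t)$ and $(\s,t)$ have the same type. Replacing $\s$ by $\hat\s$ strictly shrinks the range of $j$ and leaves the other ranges unchanged. Thus $(\hat\s,t)$ and $(\s',t')$ form a smaller bracket.

\textbf{Case 2:} The types differ and $\tau\le t$. Then $(\s,t)$ and $(\hat\s,t)$ are linked, and we finish by (b).

\textbf{Case 3:} The types differ and $\tau>t$. Let $u_j$ be a position between $s_j$ and $r$ with $h_j(u_j)=\tau$. It lies strictly between them, because $h_j(s_j)$ and $h_j(r)$ are at most $t$. Also $\tau\le t'$ by \eqref{eq:linked}.

For each $k\notin\{j,\ell\}$, let $u_k$ be the first position with $h_k(u_k)\ge\tau-1$ on the way from $s_k$ to $s'_k$. It exists because $h_k(s'_k)\ge t'-1\ge\tau-1$. If $u_k=s_k$, then $h_k(u_k)\le t<\tau$. Otherwise all earlier positions on the way have value below $\tau-1$, and again $h_k(u_k)<\tau$. Hence $(\boldsymbol{u},\tau)$ is a state.

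The values of $h_k$ between $s_k$ and $u_k$ lie in $[t-1,\tau]$, and so do the values of $h_j$ between $s_j$ and $r$. Therefore $(\boldsymbol{u},\tau)$ is linked to both $(\s,t)$ and $(\hat\s,t)$. These two states have opposite types, so it forms a bracket with one of them. Compared with the original bracket, the range of $j$ is strictly smaller and no other range is larger.

The size is initially at most $m$, so there are at most $m+1$ rounds. A round takes $O(m+n)$ time and queries the collector at no more than two new vectors, $\hat\s$ and $\boldsymbol{u}$. The walk in (b) is performed at most once and uses at most $m$ queries.
\end{proof}

\subsection{The Climb-and-Retreat Algorithm}
Algorithm \ref{alg:climb} has two phases. In the climb, a poorest agent repeatedly takes an arbitrary item, even if it hurts her. This keeps all agents but one at a common level, and the exception becomes the collector. In the retreat, every other agent returns to the last bundle of nonpositive value that she held, and the collector takes the released items. Either the collector's value is then nonpositive too, or the ends of the two phases form a bracket.

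The algorithm accepts a starting partial allocation $\mathbf{B}$, which is needed in Section \ref{sec:third}. For Theorem \ref{thm:main}, all $B_i$ are empty.

\begin{algorithm}[tb]
\caption{Climb-and-Retreat Algorithm}\label{alg:climb}
\KwIn{An instance, and a partial allocation $\mathbf{B}$ in which every agent fits level $0$}
\KwOut{A flat or grounded allocation}
Set $E_i=B_i$ for all $i\in N$, and $t=0$\;
\While{some item $e$ is unallocated in $\mathbf{E}$}{
Choose $i\in\arg\min_{k\in N}v_k(E_k)$\;
Set $t=\max\{t,\ v_i(E_i)+1\}$, and then add $e$ to $E_i$\;
}
Choose $\ell\in\arg\min_{k\in N}v_k(E_k)$\;
\lIf{$v_\ell(E_\ell)\ge t-1$}{\Return $\mathbf{E}$}
For each $j\ne\ell$, let $C_j$ be the chain of bundles held by $j$, from $B_j$ to $E_j$\;
For each $j\ne\ell$, let $a_j$ be the largest position with $h_j(a_j)\le0$\;
\lIf{$v_\ell(A_\ell(\boldsymbol{a}))\le0$}{\Return $\A(\boldsymbol{a})$}
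\Return the allocation given by Lemma \ref{lem:bracket} for the bracket $(\boldsymbol{a},0)$, $(\boldsymbol{L},t)$\;
\end{algorithm}

\begin{lemma}\label{lem:climb}
If every agent fits level $0$ in $\mathbf{B}$, then Algorithm \ref{alg:climb} returns a flat or grounded allocation $\A$ with $A_i\supseteq B_i$ for all $i$. It uses $O(m)$ queries and $O(m(m+n))$ time.
\end{lemma}
\begin{proof}
The level $t$ starts at $0$ and never decreases. We claim that the loop maintains two properties:
\begin{enumerate}
\item[(i)] every bundle that an agent has held so far is worth at most $t$ to her;
\item[(ii)] at most one agent currently has value below $t-1$.
\end{enumerate}
Both hold initially. Consider an iteration that chooses agent $i$. Her new value is at most her old value plus one, which is at most the updated $t$. This preserves (i). If $t$ increases, then the new $t-1$ is the minimum of the old values, so no agent other than $i$ ends below it. If $t$ does not increase and some $j\ne i$ is below $t-1$, then the poorest agent $i$ was also below $t-1$, contrary to (ii). So (ii) is preserved as well.

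After the loop, every $j\ne\ell$ fits level $t$. If $\ell$ fits it too, then $\mathbf{E}$ is flat. Otherwise $(\boldsymbol{L},t)$ is a low state.

Each $a_j$ exists because $h_j(0)=v_j(B_j)\le0$. If $a_j=L_j$, then $h_j(a_j)\ge t-1\ge-1$. If $a_j<L_j$, then $h_j(a_j)\ge h_j(a_j+1)-1>-1$. Hence $(\boldsymbol{a},0)$ is a state. All values of $h_j$ after position $a_j$ are positive, and all are at most $t$ by (i). Thus $(\boldsymbol{a},0)$ and $(\boldsymbol{L},t)$ are linked.

If the collector's value in $\A(\boldsymbol{a})$ is at most $0$, this allocation is flat or grounded. Otherwise $(\boldsymbol{a},0)$ is high, so the two states form a bracket and Lemma \ref{lem:bracket} gives a flat allocation.

In every allocation $\A(\s)$, agent $j\ne\ell$ holds a superset of $B_j$, and the collector holds a superset of $E_\ell\supseteq B_\ell$. Finally, the initialization and the loop make one query per nonempty $B_i$ and one per added item. These at most $m$ queries supply all values $h_j(r)$. Each iteration takes $O(m+n)$ time, and the remaining cost is bounded by Lemma \ref{lem:bracket}.
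\end{proof}

\begin{theorem}\label{thm:main}
For arbitrary valuations with marginal values in $[-1,1]$, Algorithm \ref{alg:climb}, started from empty bundles, computes an allocation $\A$ with
\[
\sub(\A)\le\max\{n-1,m\}
\]
in which at most one agent is paid more than $1$. It uses $O(m)$ value queries and $O(m(m+n))$ time. The bound on the subsidy is best possible for every $n\ge2$ and $m\ge1$.
\end{theorem}
\begin{proof}
With empty bundles every agent fits level $0$. Lemmas \ref{lem:climb} and \ref{lem:cost} give the upper bounds, and Proposition \ref{prop:lower} gives tightness.
\end{proof}

The exceptional agent cannot be avoided: when $m\ge n$, every allocation in the second instance of Proposition \ref{prop:lower} requires a payment above $1$. The exception disappears when all values have the same sign.

\begin{corollary}\label{cor:nonneg}
If all valuations are nonnegative, or all are nonpositive, an allocation with each payment at most $1$ and subsidy at most $n-1$ can be computed using $O(m)$ queries and $O(m(m+n))$ time.
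\end{corollary}
\begin{proof}
With nonnegative valuations no allocation is grounded, so Algorithm \ref{alg:climb} returns a flat one. For nonpositive valuations, apply this to $-v_1,\dots,-v_n$. Negating all valuations preserves flatness.
\end{proof}

\section{Bounding Subsidy for Subadditive Valuations}
We now assume that $v_i(M)\ge0$ for all $i$, and show that subadditivity then removes the dependence on $m$. This covers, for example, a subadditive benefit minus an additive cost, and any maximum of additive functions with mixed signs. The lower bound $n-1$ of Proposition \ref{prop:lower} applies to this class.

Algorithm \ref{alg:climb} may end with a grounded allocation because the retreat can stop at nonempty bundles. If the agents could retreat all the way to the empty set, the collector would hold $M$ and the state would not be low. We therefore build chains that start at the empty set and never become negative.

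\begin{lemma}\label{lem:chain}
Let $v$ be subadditive or nonnegative, and let $v(U)>t\ge0$. Using $O(|U|)$ queries, we can find a chain $\emptyset=C(0)\subset\dots\subset C(L)$ of subsets of $U$ and an item $e\in U\setminus C(L)$ such that $0\le v(C(r))\le t$ for all $r$, and $v(C(L)\cup\{e\})>t$.
\end{lemma}
\begin{proof}
Order $U$ arbitrarily, with prefixes $\emptyset=P_0\subset\dots\subset P_k=U$. Let $z$ be the largest index with $v(P_z)<0$, or $z=0$ if there is none. Since $v(U)>0$, we have $z<k$. Put $C(r)=P_{z+r}\setminus P_z$ for $0\le r\le k-z$. For $r\ge1$,
\[
v(C(r))\ge v(P_{z+r})\ge0.
\]
Indeed, the first inequality is an equality if $z=0$. If $z>0$, then $v$ takes a negative value, so it is subadditive and $v(C(r))\ge v(P_{z+r})-v(P_z)$. The second inequality holds by the choice of $z$. In particular, $v(C(k-z))\ge v(U)>t$. Cut the chain just before its first set of value above $t$, and let $e$ be the next item.
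\end{proof}

Algorithm \ref{alg:rebuild} lets a poorest agent rebuild her chain from all items that the others do not hold. It stops when she can take all these items without exceeding the current level. A similar stopping test is used in \cite{landscape2025}. Here it does not end the computation, but supplies one end of a bracket.

\begin{algorithm}[tb]
\caption{Rebuild Algorithm}\label{alg:rebuild}
\KwIn{An instance in which each $v_i$ is subadditive or nonnegative, and $v_i(M)\ge0$}
\KwOut{A flat allocation}
Give each agent $i$ the chain consisting of $\emptyset$ alone; $E_i$ always denotes the last set of her chain\;
\While{true}{
Choose $\ell\in\arg\min_{i\in N}v_i(E_i)$\;
Set $t=v_\ell(E_\ell)+1$ and $U=M\setminus\bigcup_{j\ne\ell}E_j$\;
\lIf{$v_\ell(U)\le t$}{leave the loop}
Replace the chain of $\ell$ by the chain of Lemma \ref{lem:chain} for $v_\ell$, $U$ and $t$\;
}
Take $\ell$ as the collector, and keep the chains of the other agents\;
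\lIf{$\A(\boldsymbol{0})$ or $\A(\boldsymbol{L})$ is flat}{\Return a flat one}
\Return the allocation given by Lemma \ref{lem:bracket} for the bracket $(\boldsymbol{0},0)$, $(\boldsymbol{L},t)$\;
\end{algorithm}

\begin{theorem}\label{thm:subadd}
Suppose that each $v_i$ has marginal values in $[-1,1]$, is subadditive or nonnegative, and satisfies $v_i(M)\ge0$.
\begin{enumerate}
\item Algorithm \ref{alg:rebuild} terminates with a flat allocation. Thus each payment is at most $1$ and the subsidy is at most $n-1$, which is best possible.
\item For every $\varepsilon\in(0,1]$, an allocation with each payment at most $1+\varepsilon$ and subsidy at most $(1+\varepsilon)(n-1)$ can be computed using $O(m^2/\varepsilon)$ queries and time polynomial in $n$, $m$ and $1/\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\lambda\le1$ bound the absolute marginal values. Each new chain lies in $U$, so the sets $E_i$ remain disjoint. All chain values are nonnegative, so $t\ge1$ and Lemma \ref{lem:chain} applies whenever it is called.

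When $\ell$ rebuilds her chain, her old value is $t-1$. Her new value exceeds $t-\lambda$, because one more item would take it above $t$. Hence her value increases by more than $1-\lambda\ge0$, and the other values do not change. The sum $\sum_iv_i(E_i)$ therefore increases strictly. There are finitely many partial allocations, so the loop terminates.

Since no agent's value decreases, neither does $t$. At the end, every value on every chain thus lies in $[0,t]$, and every $E_j$ has value at least $t-1$ by the choice of $\ell$. So $(\boldsymbol{L},t)$ is a state. It is not high, because the collector holds $U$ and $v_\ell(U)\le t$. The pair $(\boldsymbol{0},0)$ is also a state. It is not low, because the collector holds $M$ and $v_\ell(M)\ge0$. The two states are linked. Consequently, either one of their allocations is flat, or they form a bracket and Lemma \ref{lem:bracket} gives a flat allocation. Lemma \ref{lem:cost} and Proposition \ref{prop:lower} complete the first claim.

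For the second claim, run the algorithm on the valuations $v_i/(1+\varepsilon)$, for which we may take $\lambda=1/(1+\varepsilon)$. The sum of the scaled values starts at $0$ and never exceeds $m/(1+\varepsilon)$. Each rebuilding increases it by more than $\varepsilon/(1+\varepsilon)$. Hence there are at most $m/\varepsilon$ rebuildings, each using $O(m)$ queries and polynomial time. The output is flat for the scaled valuations, so the original values differ by at most $1+\varepsilon$. At least one agent is paid nothing, which gives the bound on the subsidy.
\end{proof}

Taking $\varepsilon=1/(n-1)$ gives a subsidy of at most $n$ in polynomial time. By negation, both upper bounds of Theorem \ref{thm:subadd} also hold when each $v_i$ is superadditive or nonpositive and $v_i(M)\le0$.

\section{Bounding Subsidy for Nonnegative Grand Bundles}\label{sec:third}
In this section we keep the condition $v_i(M)\ge0$ and drop subadditivity. EQ1 allocations need not exist in this setting \cite{landscape2025}. We first show that the subsidy can grow linearly with $m$.

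\begin{proposition}\label{prop:third}
For every $n\ge4$ and $m\ge1$, there is an instance with $v_i(M)\ge0$ for all $i$ in which every allocation has subsidy at least $\max\{n-1,\lfloor m/3\rfloor\}$.
\end{proposition}
\begin{proof}
By Proposition \ref{prop:lower}, it suffices to force a subsidy of $k=\lfloor m/3\rfloor$. Mark $3k$ items. A bundle with $x$ marked items is worth $x$ to agent $n$, and $\max\{-x,\ x-2k\}$ to every other agent. These valuations satisfy \eqref{eq:lip}, and $v_i(M)\ge k$ for all $i$.

Fix an allocation and let $t$ be the largest value. Agent $n$ has nonnegative value, so $t\ge0$. Call an agent $i<n$ \emph{heavy} if she holds $x>k$ marked items, and \emph{light} otherwise. Her value is $x-2k$ in the first case and $-x$ in the second.

\textbf{Case 1:} At least two agents are heavy. The values sum to at most $3k-4k=-k$, so the subsidy is at least $nt+k\ge k$.

\textbf{Case 2:} At most one agent is heavy. Then at least $n-2\ge2$ agents are light. If they hold $r$ marked items in total, they are paid at least $2t+r$. The other $3k-r$ marked items belong to agent $n$ and at most one heavy agent. The values of these at most two agents sum to at least $k-r$, so $2t\ge k-r$. The subsidy is again at least $k$.
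\end{proof}

We match this bound up to an additive constant by running Algorithm \ref{alg:climb} twice. If the first run ends with a grounded allocation, we enlarge the bundle of its exceptional agent until she fits level $0$, and restart from there. The larger her deficit is, the more items this absorbs, and the fewer remain to create a deficit in the second run.

\begin{theorem}\label{thm:third}
For arbitrary valuations with marginal values in $[-1,1]$ and $v_i(M)\ge0$ for all $i$, an allocation with subsidy at most $\max\{n,(m+4)/3\}$ can be computed using $O(m)$ queries and $O(m(m+n))$ time. For $n\ge4$, this bound exceeds the worst-case subsidy by at most $2$.
\end{theorem}
\begin{proof}
Run Algorithm \ref{alg:climb} from empty bundles. If its output $\A$ is flat, we are done. Otherwise some agent $\ell$ has $v_\ell(A_\ell)<-1$, and all other agents fit level $0$. List the nonempty bundles of the other agents as $Z_1,\dots,Z_b$, with $|Z_1|\le\dots\le|Z_b|$.

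Add items to $A_\ell$ one at a time, first those of $Z_1$, then those of $Z_2$, and so on. Since $v_\ell(M)\ge0$, we reach a first set $T$ with $v_\ell(T)\ge-1$. The preceding set has value below $-1$, so $v_\ell(T)<0$. Suppose the last item added belongs to $Z_k$, and put
\[
X=A_\ell\cup Z_1\cup\dots\cup Z_{k-1},\qquad D=-v_\ell(X)>1,\qquad y=|Z_k|,\qquad q=b-k\le n-2.
\]
By \eqref{eq:lip}, $|X|\ge D$ and $|T\setminus X|\ge D-1$. Also $|T\setminus X|\ge1$. Writing $u=|Z_k\setminus T|=y-|T\setminus X|$, and using the order of the bundles, we obtain
\begin{equation}\label{eq:count}
m\ge D+(q+1)y,\qquad u\le y-1,\qquad u\le y-D+1.
\end{equation}
We form two allocations and return the one with smaller subsidy.

The first gives $X$ to $\ell$, leaves $Z_k,\dots,Z_b$ with their owners, and gives nothing to the remaining agents. All values are at most $0$, so by Lemma \ref{lem:cost} its subsidy is at most $c_1=D+q+1$.

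For the second, let $\mathbf{B}$ give $T$ to $\ell$, leave $Z_{k+1},\dots,Z_b$ with their owners, and give nothing to the remaining agents. Every agent fits level $0$, the values sum to at least $-(q+1)$, and $u$ items are unallocated. Run Algorithm \ref{alg:climb} from $\mathbf{B}$. If its output $\A'$ is flat, we are done. Otherwise $\A'$ is grounded and extends $\mathbf{B}$, so Lemma \ref{lem:cost} and \eqref{eq:lip} give
\[
\sub(\A')\le-\sum_{i\in N}v_i(A'_i)\le-\sum_{i\in N}v_i(B_i)+u\le c_2,\qquad\text{where }c_2=q+1+u.
\]

\textbf{Case 1:} $y\le2$. Then $u\le1$ by \eqref{eq:count}, and $c_2\le q+2\le n$.

\textbf{Case 2:} $y\ge3$. By \eqref{eq:count},
\[
2c_1+c_2\le D+y+3q+4\le D+(q+1)y+4\le m+4.
\]
Thus $\min\{c_1,c_2\}\le(m+4)/3$.

Finding $T$ takes at most $m$ queries, so the complexity follows from Lemma \ref{lem:climb}. The last claim follows from Proposition \ref{prop:third} and $(m+4)/3\le\lfloor m/3\rfloor+2$.
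\end{proof}

\section{Conclusion and Future Work}
For valuations with marginal values in $[-1,1]$, the worst-case subsidy for equitability is exactly $\max\{n-1,m\}$, and linearly many value queries suffice to attain it. When all agents value the grand bundle nonnegatively, the worst case is $n-1$ for subadditive valuations. For general valuations under this condition and $n\ge4$, it is within $2$ of $\max\{n-1,\lfloor m/3\rfloor\}$.

We leave open whether the exact bound $n-1$ of Theorem \ref{thm:subadd} can be attained in polynomial time, and whether its assumptions also guarantee an EQ1 allocation. It would also be interesting to determine the exact worst case in Section \ref{sec:third}, in particular for three agents.

\begin{thebibliography}{99}

\bibitem{aziz2021}
Haris Aziz.
Achieving envy-freeness and equitability with monetary transfers.
In \emph{Proceedings of AAAI}, pages 5102--5109, 2021.

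\bibitem{barman2024}
Siddharth Barman, Umang Bhaskar, Yeshwant Pandit, and Soumyajit Pyne.
Nearly equitable allocations beyond additivity and monotonicity.
In \emph{Proceedings of AAAI}, pages 9494--9501, 2024.

\bibitem{verma2025}
Siddharth Barman and Paritosh Verma.
Fair division beyond monotone valuations with applications to equitable graph partitioning.
arXiv:2501.14609, 2025.

\bibitem{bilo2026}
Vittorio Bil\`o, Martin Loebl, and Cosimo Vinci.
Approximately envy-free and equitable allocations of indivisible items for non-monotone valuations.
arXiv:2503.05695. Preliminary version in \emph{Proceedings of AAAI}, 2026.

\bibitem{brustle2020}
Johannes Brustle, Jack Dippel, Vishnu V. Narayan, Mashbat Suzuki, and Adrian Vetta.
One dollar each eliminates envy.
In \emph{Proceedings of EC}, pages 23--39, 2020.

\bibitem{dupre2026}
Max Dupr\'e la Tour and Mashbat Suzuki.
Subquadratic subsidies for nonnegative or nonpositive valuations.
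arXiv:2609.08272, 2026.

\bibitem{freeman2019}
Rupert Freeman, Sujoy Sikdar, Rohit Vaish, and Lirong Xia.
Equitable allocations of indivisible goods.
In \emph{Proceedings of IJCAI}, pages 280--286, 2019.

\bibitem{garg2026}
Jugal Garg, Eklavya Sharma, and Xiaowei Wu.
Tight subsidy bounds for weighted proportional allocation of mixed manna.
arXiv:2609.15208, 2026.

\bibitem{goodman1989}
Jacob E. Goodman, J\'anos Pach, and Chee K. Yap.
Mountain climbing, ladder moving, and the ring-width of a polygon.
\emph{American Mathematical Monthly}, 96(6):494--510, 1989.

\bibitem{gourves2014}
Laurent Gourv\`es, J\'er\^ome Monnot, and Lydia Tlilane.
Near fairness in matroids.
In \emph{Proceedings of ECAI}, pages 393--398, 2014.

\bibitem{halpern2019}
Daniel Halpern and Nisarg Shah.
Fair division with subsidy.
In \emph{Proceedings of SAGT}, pages 374--389, 2019.

\bibitem{landscape2025}
Hadi Hosseini, Vishwa Prakash HV, Aditi Sethia, and Jatin Yadav.
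The landscape of almost equitable allocations.
arXiv:2511.07395, 2025.

\bibitem{hosseini2025}
Hadi Hosseini and Aditi Sethia.
Equitable allocations of mixtures of goods and chores.
arXiv:2501.06799, 2025.

\bibitem{lu2026}
Xinhang Lu, Simon Mackenzie, and Mashbat Suzuki.
Optimal subsidy bounds for goods and chores: One dollar each suffices.
arXiv:2607.10089, 2026.

\bibitem{wang2025}
Yuanyuan Wang and Tianze Wei.
Achieving equitability with subsidy.
arXiv:2505.23251, 2025.

\bibitem{whittaker1966}
James V. Whittaker.
A mountain-climbing problem.
\emph{Canadian Journal of Mathematics}, 18:873--882, 1966.

\end{thebibliography}
\end{document}
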